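# STABLE TRAINING SCHEDULES CONTROL POLYLOGARITHMICALLY MANY DRIFT DIRECTIONS OF SMALL-NOISE SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order of learning rates and noise levels can change which minimizer SGD selects. We determine how much control this gives. The setting is plain SGD in the small-noise limit, near a nondegenerate manifold of minimizers, with predetermined rates a fixed margin below the stability threshold. Measure errors against a natural upper scale for the drift. To accuracy $\delta$, the drifts of all schedules span at most $(\pi^{-2}+o(1))\log^2(1/\delta)\log\log(1/\delta)$ directions. Their metric entropy is at most $(\frac1{3\pi^2}+o(1))\log^3(1/\delta)\log\log(1/\delta)$. Neither bound depends on model size, conditioning or schedule length. Both constants are optimal, and are attained on constructed Gram completion problems by reordering two fixed learning rates. It follows that polylogarithmically many pilot schedules forecast every drift, with model-independent weights. It also follows that steering $m$ rank-two Gram blocks to an arbitrary completion, at fixed tolerance, takes slow time $\exp(\Theta((m/\log m)^{1/3}))$ on the most favorable problem. For a constructed rank-three problem, time $O(m^2)$ suffices.

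## 1 INTRODUCTION

A schedule's *occupation* records how often it uses each learning rate and noise level. Occupation does not determine what the schedule does. Anonymous (2027) constructs a Gram completion problem in which a cycle and its reverse select different missing entries at equal fit and spectrum. That work also forecasts such effects and uses them to aim at prediction targets. It leaves two basic quantities undetermined. How many numbers are needed to describe the effect of a schedule? How many directions can a schedule control independently?

A schedule has two free parameters per step, and a Hessian of rank $n$ has about $n^2/2$ pairs of modes through which order can act. Both quantities could therefore grow with the model and the length of training. For the drift of stable, small-noise SGD along a manifold of minimizers, we show that accuracy alone bounds them. We find the worst-case bound with its leading constant.

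The reason is that a noise kick, followed by stable steps, acts on a pair of curvatures $(x,y)$ through a bounded analytic function. At small curvatures this function depends mainly on $x+y$, and each further order in $xy/(x+y)$ is weaker than the last. With $\ell=\log(1/\delta)$, order $j$ contributes $\ell^2/(\pi^2j)$ directions. Summing over $j\le\ell$ gives the law. Conversely, two exchanges of adjacent learning rates isolate individual terms of the response, so reordering attains this count.

Within this regime we make three contributions:

- We determine the worst-case dimension and metric entropy of schedule responses (Theorem 2). Two rates at matched occupation and constant noise already attain both.
- We give a model-independent summary of a schedule. It yields linear forecasts of the drift, and it approximately determines nonlinear trajectories that stay in a compact set over a bounded slow horizon (Theorem 3).
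- We determine the time needed to steer many rank-two Gram blocks, up to a constant in the exponent, and prove a superpolynomial gap between ranks two and three (Theorem 4).

## 2 RELATED WORK

**Implicit bias near minimizers.** Noise moves SGD along a manifold of minimizers (Blanc et al., 2020; Damian et al., 2021). We describe this motion through the endpoint of gradient flow, following Katzenberger (1991) and Li et al. (2022); see also Cowsik et al. (2023) and Shalova et al. (2024). Proposition 1 adapts that method to changing finite rates and is a supporting result.

**Order effects and forecasts.** The closest work is Anonymous (2027). We take from it the finite-step covariance response, the matched-occupation comparison, the Gram learner and the use of rank three for noncommuting rotations. It proves separation for particular schedules and tests steering empirically. It does not bound the set of all responses. Empirically, a few runs can predict loss curves under new schedules (Luo et al., 2025), and training trajectories lie near low-dimensional sets (Mao et al., 2024). In stochastic pumping, Chernyak & Sinitsyn (2008) restrict the space of currents using the topology of a finite network. Our restriction is approximate and holds at every system size.

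**Approximation and control.** Exponentially clustered nodes and Blaschke products are classical tools for approximating analytic functions (Newman, 1964; Andersson, 1980; Fisher & Micchelli, 1980). Entropy estimates for such functions go back to Kolmogorov & Tikhomirov (1959). Our work lies in identifying the two-variable class that SGD generates and realizing its full size by permutations. Pilots are chosen as barycentric spanners (Awerbuch & Kleinberg, 2004). Counting arguments for control time appear in Lloyd & Montangero (2014). The rank-three construction ends with Fourier pulse synthesis from ensemble control (Li & Khaneja, 2006; Pryor & Khaneja, 2006).

## 3 SCHEDULES AND THEIR RESPONSE KERNELS

### 3.1 THE MODEL AND THE OBSERVABLE

Let $L:\mathbb R^p\to\mathbb R$ be smooth, and let $\Gamma$ be a smooth manifold of local minimizers. Assume nondegeneracy: on $\Gamma$, the kernel of the Hessian $H$ is exactly the tangent space. The endpoint map $\Pi$ of gradient flow is then smooth near $\Gamma$ and satisfies $D\Pi\,\nabla L=0$. On $\Gamma$, its derivative is the tangent projector (Falconer, 1983; Li et al., 2022).

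Starting at $\theta_0\in\Gamma$, run

$$\theta_{k+1}=\theta_k-\alpha_k\big(\nabla L(\theta_k)+\sqrt{\varepsilon\tau_k}\,\xi_k\big).\tag{1}$$

The schedule $(\alpha_k,\tau_k)$ is deterministic. Given the past, $\xi_k$ has mean zero, covariance $S(\theta_k)$, and moments of each order bounded uniformly in $k$ and $\varepsilon$. We assume $S^{1/2}$ is locally Lipschitz. Examples are bounded label noise and independent minibatches of size $1/(\varepsilon\tau_k)$ with bounded sample gradients. A *model* consists of $L$, $\Gamma$ and the noise.

Choose units in which $\alpha_k\le1$. *Stability* means $\|H\|\le\Lambda$ on $\Gamma$ for a fixed $\Lambda<2$. All constants and $o(1)$ terms may depend on $\Lambda$. Put $m_\alpha(x,y)=(1-\alpha x)(1-\alpha y)$ and $\gamma=\frac12\min\{1,(2-\Lambda)/\Lambda\}$. Then

$$|m_\alpha(x,y)|\le1-\gamma\alpha(x+y),\qquad \alpha\in[0,1],\quad x,y\in[0,\Lambda].\tag{2}$$

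### 3.2 THE KERNEL OF A SCHEDULE

A kick $g$, followed by rates $\boldsymbol\alpha=(\alpha_1,\alpha_2,\dots)$, causes the later linearized increments $-\alpha_kH\prod_{l<k}(I-\alpha_lH)g$. The sum of all outer products, including that of the kick, is described by

$$c_{\boldsymbol\alpha}(x,y)=1+xy\sum_{k\ge1}\alpha_k^2\prod_{l<k}m_{\alpha_l}(x,y).\tag{3}$$

Let $\mathcal K$ be the pointwise closed convex hull of these functions on $[0,\Lambda]^2$, over all $\boldsymbol\alpha\in[0,1]^{\mathbb N}$.

The *kernel* $c_w\in\mathcal K$ of a finite schedule $w$ is the average of $c_{(\alpha_{j+1},\alpha_{j+2},\dots)}$ with weights proportional to $\alpha_j^2\tau_j$. The tails are padded with zeros. For a repeated cycle, we use periodic tails and average over one period.

Let $P_i$ be the spectral projectors of $H(\theta)$, with eigenvalues $\lambda_i$. Define the *response* and its *scale* by

$$R_c(\theta)=\tfrac12D^2\Pi(\theta)\Big[\sum_{i,j}c(\lambda_i,\lambda_j)P_iS(\theta)P_j\Big],\qquad \mathsf A(\theta)=\tfrac12\|D^2\Pi(\theta)\|\operatorname{tr}S(\theta).\tag{4}$$

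Here $\|D^2\Pi\|$ is the bilinear operator norm.

For long runs, use the slow clock $t_k=\varepsilon\sum_{j<k}\alpha_j^2\tau_j$. Put $c^\varepsilon(t)=c_{(\alpha_{k+1},\alpha_{k+2},\dots)}$ on $[t_k,t_{k+1})$. A family of schedules indexed by $\varepsilon$ has the measurable *kernel path* $c:[0,T]\to\mathcal K$ if $\int_0^tc^\varepsilon\to\int_0^tc$ for all $t,x,y$. A repeated cycle has the constant path $c_w$. The associated Itô equation is

$$d\theta=R_{c(t)}(\theta)\,dt+D\Pi(\theta)S(\theta)^{1/2}dB_t,\qquad\theta(0)=\theta_0.\tag{5}$$

Fix a compact set $\mathcal U\subset\Gamma$. A kernel path is *confined* if the solution stays in $\mathcal U$ until time $T$ almost surely. If $\Gamma$ is compact, take $\mathcal U=\Gamma$. For label noise the diffusion term vanishes.

**Proposition 1 (The kernel determines the motion).** *Let $\varepsilon\to0$.*

*(a) For a fixed schedule $w$ of length $N$ and bounded noise, $\mathbb E\,\Pi(\theta_N)=\theta_0+t_NR_{c_w}(\theta_0)+o(\varepsilon)$.*

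*(b) Suppose $\alpha_k$ and $\tau_k$ stay in fixed compact subsets of $(0,1]$ and $(0,\infty)$, and the schedules have a confined kernel path. Then $\theta_k$ and $\Pi(\theta_k)$, on the slow clock, converge in law on $[0,T]$ to the solution of (5).*

Appendix A gives the proof.

## 4 THE DIMENSION OF SCHEDULE RESPONSE

### 4.1 A GRAM COMPLETION LEARNER WITH MANY BLOCKS

Take factors $W_0,\dots,W_m\in\mathbb R^{r\times r}$ and observe only the principal blocks of their Gram matrix:

$$L=\tfrac14\sum_{i=0}^m\|W_iW_i^\top-D_i^2\|_F^2.$$

Each $D_i$ is positive diagonal with $D_i^2\preceq(\Lambda/2)I$. Label noise adds $Z_iW_i$ to the gradient. The matrices $Z_i$ are symmetric, centered, independent across blocks and iid over steps, with entries in $[-1,1]$. The anchor $W_0$ has $D_0^2=(\Lambda/2)I$ and no noise.

We call this a *Gram problem with $m$ blocks of rank $r$*. On $\Gamma$ we have $W_i=D_iQ_i$ with $Q_i\in SO(r)$, and training starts at $Q_i=I$. The unobserved block $W_iW_0^\top=D_iQ_iD_0$ reveals $Q_i$.

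Fix any two rates $0<a<b\le1$. A cycle is *balanced* if $\tau\equiv1$ and it uses only $a$ and $b$, equally often. All balanced cycles have the same occupation. Switching among them on a scale of $\varepsilon^{-1/2}$ periods realizes every piecewise constant path in the convex hull of their kernels. We call these *balanced schedules*.

### 4.2 THE DIMENSION THEOREM

Let $d(\delta)$ be the least integer such that, for every model and checkpoint, the set $\{R_c:c\in\mathcal K\}$ lies within $\delta\mathsf A$ of an affine subspace of that dimension. Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta\mathsf A$ that always suffices to cover this set.

**Theorem 2 (Dimension and capacity of stable schedules).** *As $\ell=\log(1/\delta)\to\infty$,*

$$d(\delta)=\Big(\frac1{\pi^2}+o(1)\Big)\ell^2\log\ell,\qquad \log\mathcal N(\delta)=\Big(\frac1{3\pi^2}+o(1)\Big)\ell^3\log\ell.$$

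*Both formulas still hold if the models are restricted to rank-two Gram problems and the kernels to balanced cycles.*

For a model with $p$ parameters, accuracy $\delta=p^{-O(1)}$ thus leaves $O(\log^2p\,\log\log p)$ directions. Allowing a continuum of rates and arbitrary noise levels gains nothing at leading order over permuting two rates. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Order supplies almost all of the directions.** Put $\rho=xy/(x+y)$, with $\rho(0,0)=0$. A constant rate $\alpha$ has kernel $\sum_{j\ge0}\alpha^j\rho^j$. The kernel $\rho=xy\int_0^\infty e^{-t(x+y)}dt$ is positive semidefinite, with diagonal at most $\Lambda/2$. Hence $|R_{\rho^j}|\le(\Lambda/2)^j\mathsf A$. Constant schedules and their mixtures therefore account for only $O(\ell)$ directions.

## 5 PREDICTION AND SCHEDULE DESIGN

### 5.1 A SUMMARY THAT WORKS FOR EVERY MODEL

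The upper bound approximates the kernels themselves, before any model is chosen. It therefore provides a replacement for occupation.

**Theorem 3 (Universal summaries and pilots).** *There is a linear map $\mathcal S$ on kernels, depending only on $\delta$ and $\Lambda$, with $n\le(\pi^{-2}+o(1))\ell^2\log\ell$ coordinates, such that the following hold.*

*(a) Every nonempty $\mathcal W\subset\mathcal K$ contains at most $n$ pilots $c_i$ such that each $c\in\mathcal W$ satisfies $\mathcal Sc=\sum_i\mu_i\mathcal Sc_i$, with $|\mu_i|\le2$ and $\sum_i\mu_i=1$. For every model and checkpoint,*

$$\Big|R_c-\sum_i\mu_iR_{c_i}\Big|\le\delta\mathsf A.$$

*(b) If two confined kernel paths satisfy $\mathcal Sc(t)=\mathcal Sc'(t)$ for all $t$, their solutions of (5) with a common Brownian motion satisfy*

$$\mathbb E\sup_{t\le T}|\theta(t)-\theta'(t)|^2\le C\delta^2.\tag{6}$$

*(c) The cycles of all lengths split into at most $\exp\big((\frac1{3\pi^2}+o(1))\ell^3\log\ell\big)$ model-independent classes, such that (6) holds for any two confined cycles in one class.*

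*The constant $C$ depends on $T$, $\Lambda$, the least positive Hessian eigenvalue on $\mathcal U$, and the norm bounds listed in Appendix A. It has no other dependence on $p$.*

Part (a) needs no derivatives or eigenvalues of the model. By Proposition 1(a), the response of a finite pilot is the limit of its normalized mean displacement. Errors in measuring the pilots are amplified by at most $2n$.

### 5.2 THE TIME NEEDED TO SELECT A COMPLETION

Weak directions can accumulate during long training, so low dimension does not forbid steering. It does bound its speed.

Fix $0<\eta\le1/2$. The *steering time* of a Gram problem is the infimum of $T$ with the following property. For every target in $SO(r)^m$, some kernel path brings (5), at some time $t\le T$, within operator distance $\eta$ of the target in every block. Let $T_r(m)$ be the infimum of this time over problems with $m$ blocks of rank $r$.

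**Theorem 4 (Rank two is slow and rank three can be fast).** *There are constants $C_1,C_2>0$, depending only on $\eta,\Lambda,a,b$, such that for large $m$,*

$$e^{C_1(m/\log m)^{1/3}}\le T_2(m)\le e^{C_2(m/\log m)^{1/3}},\qquad T_3(m)\le C_2m^2.$$

*Both upper bounds use balanced schedules.*

Rank-two rotations commute. The endpoint therefore depends only on the time integral of the kernel, whose capacity is limited by Theorem 2. At rank three, the order of successive kernels also matters, and two drift fields are enough to address every block. Appendix D gives the proof.

## 6 DISCUSSION AND LIMITATIONS

The results concern plain SGD with predetermined, individually stable steps, and the noise tends to zero first. They do not cover momentum, adaptive optimizers, unstable steps or a fixed small batch size.

Accuracy is measured against $\mathsf A$, which can greatly exceed the actual drift. Measuring against the actual drift adds the logarithm of that ratio to $\ell$. The constant in (6) can grow exponentially with $T$. The leading constants in Theorem 2 are asymptotic and should not be read as pilot counts at moderate accuracy.

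The lower bounds in Theorem 2 use constructed problems with correlated label noise, and a given network may have fewer directions. Theorem 2 bounds drifts at a checkpoint. As rank three shows, long time-varying schedules can reach much larger sets. We do not claim that the exponent in $O(m^2)$ is optimal.

## 7 CONCLUSION

For stable SGD with small noise, polylogarithmically many numbers describe the drift that a schedule induces, simultaneously for all models. Reordering two learning rates in Gram completion shows that this count is asymptotically exact. The same count explains why schedule effects admit short forecasts and why commuting completions are slow to steer.

## AI USE STATEMENT

An AI system produced this manuscript. The proofs have not been machine-checked, and no claim relies on experiments.

## A THE SLOW LIMIT

**Uniform Lipschitz bounds.** On a compact part of $\Gamma$, the spectrum of $H$ lies in $\{0\}\cup[\kappa,\Lambda]$ for some $\kappa>0$. Put $T_k(H)=H\prod_{l<k}(I-\alpha_lH)$ and $s_k=\sum_{l<k}\alpha_l$. For $c=c_{\boldsymbol\alpha}$, the matrix in (4) equals $S+\sum_k\alpha_k^2T_kST_k$.

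Write $T_k$ as a Cauchy integral over the contour at distance $\gamma\kappa/2$ from $[\kappa,\Lambda]$. On this contour, $|1-\alpha z|\le1-\alpha\gamma\kappa/2$. By the resolvent identity, both $\|T_k\|$ and its Lipschitz constant in $H$ are at most $C_\kappa e^{-\gamma\kappa s_k/2}$. Also $\sum_k\alpha_k^2e^{-\gamma\kappa s_k/2}\le C_\kappa$.

Hence $R_c$ is bounded and Lipschitz in $\theta$, uniformly over $c_{\boldsymbol\alpha}$ and so over $\mathcal K$. The constants use only $\kappa$, $\Lambda$, and the bounds and Lipschitz constants of $H$ in operator norm, $D^2\Pi$ in bilinear norm and $S$ in trace norm. The constant in (6) also uses the Frobenius Lipschitz constant of $D\Pi S^{1/2}$.

**Expansion of one step.** Write $q_k=\Pi(\theta_k)$, $e_k=\theta_k-q_k$ and $g_k=\alpha_k\sqrt{\varepsilon\tau_k}\,\xi_k$. Stop when $q_k$ leaves a compact neighborhood of $\mathcal U$ in $\Gamma$. Since $\Pi(q_k+e_k)=q_k$, the tangent part of $e_k$ is $O(|e_k|^2)$. Taylor's formula and $D\Pi\nabla L=0$ give

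$$\begin{aligned}
\Delta\theta_k&=-\alpha_kH(q_k)e_k-g_k+O(|e_k|^2),\\
\Delta q_k&=-D\Pi(\theta_k)g_k+\tfrac12D^2\Pi(q_k)[\Delta\theta_k,\Delta\theta_k]+O(|e_k|^3+|g_k|^3),\\
e_{k+1}&=(I-\alpha_kH(q_k))e_k-(I-D\Pi(q_k))g_k+O(|e_k|^2+|g_k|^2).
\end{aligned}$$

In part (b) there are $O(1/\varepsilon)$ steps. Put $h=\lceil\varepsilon^{-1/100}\rceil$. By the moment bounds, with probability tending to one all $|\xi_k|\le h$. The last recursion contracts uniformly in normal directions. On this event, induction therefore gives $|e_k|+|\Delta q_k|=O(\sqrt\varepsilon h)$.

Freeze $\bar H=H(q_{k-h})$, reading negative indices as zero. Unrolling $h$ steps gives

$$\Delta\theta_k=-g_k+\alpha_k\sum_{j=(k-h)_+}^{k-1}\bar H\prod_{j<l<k}(I-\alpha_l\bar H)\,g_j+O(\varepsilon h^3).\tag{7}$$

For part (a), freeze at $\theta_0$ instead, so the error in (7) is $O(\varepsilon)$. Substitute into $\Delta q_k$, take expectations and collect terms with the same $j$. This gives (3)–(4) and proves (a).

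**Averaging.** By (7), the quadratic term in $\Delta q_k$ is $\varepsilon\Psi_k+O(\varepsilon^{3/2}h^4)$. Here $\Psi_k$ is a quadratic form in $\xi_{k-h},\dots,\xi_k$. Its coefficients are known at time $k-h$ and decay geometrically, so its second moment is bounded. The remainders sum to $O(\sqrt\varepsilon h^4)=o(1)$.

Center $\Psi_k$ at its conditional mean given time $k-h$. The centered variables are martingale differences along each residue class modulo $h+1$. By Doob's inequality, their largest partial sum, multiplied by $\varepsilon$, is $O(\sqrt{\varepsilon h})$ in $L^2$.

In the conditional mean, cross terms vanish. Each $\xi_j\xi_j^\top$ contributes $S(q_{k-h})+o(1)$ in $L^1$, uniformly. Collect terms by $j$ and use their geometric decay. Uniformly in probability, the stopped process satisfies

$$q^\varepsilon(t)=\theta_0+\int_0^tR_{c^\varepsilon(s)}(q^\varepsilon(s))\,ds+M^\varepsilon(t)+o(1).$$

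The martingale $M^\varepsilon=-\sum D\Pi(\theta_k)g_k$ has predictable quadratic variation $\int_0^t(D\Pi SD\Pi^\top)(q^\varepsilon)\,ds+o(1)$.

Its increments have fourth moments $O(\varepsilon^2)$, and the drift is bounded. The processes are therefore tight with continuous limits, and the martingale identities pass to the limit. To pass the drift, approximate a limit path by a step function. At fixed $\theta$, the response is linear in finitely many values of the kernel, so the definition of a kernel path replaces $c^\varepsilon$ by $c$.

Every limit thus solves (5) until it is stopped. Lipschitz coefficients give uniqueness, and confinement rules out stopping. Since $\max_k|e_k|\to0$ in probability, (b) follows. □

## B UPPER BOUNDS

For $f$ on $[0,\Lambda]^2$, define

$$\|f\|_\otimes=\inf\Big\{\sum_k\|\phi_k\|_\infty\|\psi_k\|_\infty:\ f(x,y)=\sum_k\phi_k(x)\psi_k(y)\Big\}.$$

The matrix $\phi(H)S\psi(H)$ has trace norm at most $\|\phi\|_\infty\|\psi\|_\infty\operatorname{tr}S$. Therefore

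$$|R_f|\le\mathsf A\|f\|_\otimes,\qquad\|f\|_\infty\le\|f\|_\otimes.\tag{8}$$

**Lemma 5 (Few measurements determine a kernel).** *The set $\mathcal K$ is bounded in $\|\cdot\|_\otimes$. For large $\ell$, there is a real linear map $\mathcal S_\ell$ on its span, bounded on $\mathcal K$, with $n(\ell)\le(\pi^{-2}+o(1))\ell^2\log\ell$ coordinates and the following property. If $f=\sum_i\mu_ic_i$ with $c_i\in\mathcal K$ and $\mathcal S_\ell f=0$, then $\sum_i\mu_i=0$ and $\|f\|_\otimes\le e^{-\ell}\sum_i|\mu_i|$.*

*Proof.* Fix a small $\omega>0$, on which constants may depend. Normalize $\sum_i|\mu_i|=1$ and put $\ell'=\ell+2\log\ell$. Write $\sigma=x+y$ and $\rho=xy/\sigma$, so that $m_\alpha=1-\alpha\sigma(1-\alpha\rho)$.

**Two analytic extensions.** Suppose $|m_\alpha|\le1-\alpha\lambda$ for all $\alpha\in[0,1]$, with $\lambda>0$. By telescoping, the series in (3) is then bounded absolutely by $1/\lambda$.

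First take a real point $(x_0,y_0)$ with $\sigma_0>0$. Complex changes of size at most $h\le1$ in each variable change $m_\alpha$ by at most $7\alpha h$. By (2), we may take $\lambda=\gamma\sigma_0/2$ on the bidisc of radius $\gamma\sigma_0/14$. Thus $|c_{\boldsymbol\alpha}|\le C$ there.

Next put $\beta=\pi/2-3\omega$ and $R_0=2/\sin2\omega$. Consider

$$\sigma=\frac1{R_0+e^\zeta},\qquad|\operatorname{Im}\zeta|<\beta,\qquad|\rho|<\sin\omega.$$

Then $z=\sigma(1-\alpha\rho)$ satisfies $|\arg z|\le\pi/2-2\omega$ and $|\sigma|/2\le|z|\le\sin2\omega$. It follows that $|1-\alpha z|^2\le1-\alpha|z|\sin2\omega$. We may take $\lambda=|\sigma|\sin(2\omega)/4$. Since $xy=\sigma\rho$, again $|c_{\boldsymbol\alpha}|\le C$.

By Montel's theorem, both bounded holomorphic extensions exist for every element of $\mathcal K$. They are determined by the real values, so they depend linearly on the kernel. Hence

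$$f=\sum_{j\ge0}f_j(\zeta)\rho^j,\qquad|f_j|\le C(\sin\omega)^{-j},\qquad f_0=\sum_i\mu_i.\tag{9}$$

**The gain from zeros.** A holomorphic function on the strip that is bounded by one and vanishes at real nodes $s$ has modulus at most $\exp(-\sum_sg(\zeta,s))$, where

$$g(\zeta,s)=\log\Big|\coth\frac{\pi(\zeta-s)}{4\beta}\Big|,\qquad\int_{\mathbb R}g(\zeta,s)\,ds=\pi(\beta-|\operatorname{Im}\zeta|).$$

The bound follows by dividing out the Blaschke factors. The integral holds because $g$ is the Green function of the strip.

Put $G=\pi(\pi/2-5\omega)$. Truncating $g$ in height and range and taking Riemann sums gives constants $R_1,n_1$ with the following property. Suppose $|\operatorname{Im}\zeta|\le\omega$, and each interval $[i,i+1)$ with $i\in\mathbb Z$ and $|i-\operatorname{Re}\zeta|\le R_1$ carries a uniform grid of at least $n\ge n_1$ nodes. Then

$$\sum_sg(\zeta,s)\ge nG.\tag{10}$$

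**A partition into squares.** Divide $[0,\Lambda]^2\setminus\{0\}$ into the shells $2^{-k-1}\Lambda<\max(x,y)\le2^{-k}\Lambda$. Divide each shell into a fixed number of disjoint squares. To a square of half-width $h$, attach the bidisc of radius $2h$ about its center. If $|f|\le M$ on that bidisc, Taylor expansion gives

$$\|f\,1_{\text{square}}\|_\otimes\le M\sum_{i,j\ge0}2^{-i-j}=4M.\tag{11}$$

Put $t_1=1+\log(1/\sin\omega)$ and $t_2=t_1+R_1$. Take the squares small enough that the first extension applies on every bidisc. With small enough squares and a large fixed $k_0$, we also have the following on all bidiscs of shells $k\ge k_0$:

$$|\operatorname{Im}\zeta|\le\omega,\qquad t:=\operatorname{Re}\zeta=k\log2+O(1),\qquad t\ge t_2+1,\qquad|\rho|\le|\sigma|\le e^{-t}.$$

**The measurements.** Let $\mathcal S_\ell f$ list three groups of numbers:

1. The constant $f_0$.
2. At the center of each square with $k<k_0$, the Taylor coefficients of degree at most $2\ell'$ in each variable.
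3. For integers $1\le j\le\ell'$ and $0\le i\le t_2+\ell'/j$, the values of $f_j$ on a uniform grid in $[i,i+1)$ of size $n_1+\lceil(\ell'-j(i-t_2))/G\rceil$.

The second group has $O(\ell^2)$ entries. For each $j$, the third has $\ell'^2/(2jG)+O(\ell)$. The total is $(1+o(1))\ell^2\log\ell/(2G)$.

**The error.** Suppose all measurements vanish. The shells with $k<k_0$ contribute $O(e^{-\ell'})$, by the tail of the sum in (11).

On the remaining bidiscs, (9) gives $|f_j\rho^j|\le Ce^{-j}e^{-j(t-t_1)}$. If $j(t-t_1)<\ell'$, then $j<\ell'$. Moreover, each interval required in (10) carries at least $\max\{n_1,(\ell'-j(t-t_1))/G\}$ zeros of $f_j$. In either case,

$$|f_j\rho^j|\le Ce^{-j}e^{-\ell'}.$$

Since $f_0=0$, we obtain $|f|\le C\min\{e^{-\ell'},2^{-k}\}$ on the bidiscs of shell $k$, and $f(0,0)=0$. Summing (11) gives $\|f\|_\otimes\le C\ell'e^{-\ell'}\le e^{-\ell}$ for large $\ell$.

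The same estimates without zeros bound $\|c-1\|_\otimes$ for $c\in\mathcal K$. Finally, let $\omega$ tend to zero slowly with $\ell$, so that $2G\to\pi^2$. □

**Pilots and dimension.** Take $\mathcal S=\mathcal S_{\ell+3\log\ell}$, with $n$ coordinates. Choose $c_i\in\mathcal W$ whose summaries form a basis of $\operatorname{span}\mathcal S\mathcal W$, with absolute determinant at least half the supremum over such choices. Cramer's rule gives $|\mu_i|\le2$. Lemma 5 then gives $\sum_i\mu_i=1$ and

$$\Big\|c-\sum_i\mu_ic_i\Big\|_\otimes\le(1+2n)\ell^{-3}\delta\le\delta.\tag{12}$$

With (8), this proves Theorem 3(a) and the upper bound on $d(\delta)$.

**Entropy.** Take $\mathcal W=\mathcal K$. Let $V$ be the span of its pilots, and now write $n=\dim V$. John's theorem (John, 1948) provides a Euclidean norm on $V$ with $\|f\|_\otimes\le|f|_*\le\sqrt n\|f\|_\otimes$. Let $s_1\ge\dots\ge s_n$ be the singular values of $\mu\mapsto\sum_i\mu_ic_i$ in this norm.

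Boundedness of $\mathcal K$ gives $s_1\le Cn$. For large $u$, Lemma 5 and the min–max principle give $\#\{k:s_k>ne^{-u}\}\le n(u)$. Thus

$$\sum_k\log_+\frac{s_k}{n\delta}=\int_{-\infty}^\ell\#\{k:s_k>ne^{-u}\}\,du\le\Big(\frac1{3\pi^2}+o(1)\Big)\ell^3\log\ell.$$

The combinations with $|\mu_i|\le2$ lie in a box with half-sides $2\sqrt n\,s_k$. Cover this box by at most $\prod_k(1+4ns_k/\delta)$ cubes of diameter $\delta$. The logarithm of this product exceeds the last sum by at most $O(n\log n)=o(\ell^3)$.

By (12), $\mathcal K$ splits into that many classes of $\|\cdot\|_\otimes$-diameter at most $3\delta$. Replacing $\delta$ by $\delta/3$ and applying (8) proves the upper bound on $\mathcal N(\delta)$.

**Long trajectories.** In Theorem 3(b) and (c), we have $\|c(t)-c'(t)\|_\otimes\le\delta$. By (8), the two drift fields differ by at most $\delta\sup_{\mathcal U}\mathsf A$, and the diffusion fields coincide. The Lipschitz bounds of Appendix A, Doob's inequality and Gronwall's lemma give (6). This completes the proof of Theorem 3. □

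## C LOWER BOUNDS AT MATCHED OCCUPATION

### C.1 TWO EXCHANGES ISOLATE A MONOMIAL

Write $u=m_a(x,y)$ and $v=m_b(x,y)$, and take $x,y>0$. A balanced cycle has kernel

$$c_w=1+\frac{xy}{Z}\sum_{j\text{ in one period}}\ \sum_{k>j}\alpha_j^2\alpha_k^2\prod_{j<l<k}m_{\alpha_l},\qquad Z=\sum_{j\text{ in one period}}\alpha_j^2.$$

For $0\le i,j\le N$ and $z,z'\in\{ab,ba\}$, let $c_{z,z'}$ be the kernel of the cyclic word

$$z\ \ a^ib^j\ \ z'\ \ a^{2N-i}b^{2N-j}.$$

These words are all orderings of one multiset.

A term passing through the whole of $z$ receives the factor $uv$ in either order. The term lying inside $z$ is $a^2b^2$ in either order. Terms that enter $z$ and end there receive total weight $a^2+b^2u$ for $z=ab$, and $b^2+a^2v$ for $z=ba$. The difference is

$$\Delta=a^2(1-v)-b^2(1-u)=ab(a-b)(x+y).$$

For terms that start in $z$ and leave it, the difference is $-\Delta$.

A mixed difference in $z$ and $z'$ retains only terms with one end in a copy of each. Summing over intervening periods gives

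$$c_{ab,ab}-c_{ab,ba}-c_{ba,ab}+c_{ba,ba}=-\frac{xy\,\Delta^2}{Z\,(1-(uv)^{2N+2})}\Big(u^iv^j+u^{2N-i}v^{2N-j}\Big).\tag{13}$$

### C.2 A CUBE OF ATTAINABLE KERNEL VALUES

**Lemma 6.** *As $\ell\to\infty$, there are $n=(\pi^{-2}+o(1))\ell^2\log\ell$ points $(x_i,y_i)$ with*

$$e^{-o(\ell)}\le y_i\le\Lambda/2,\qquad x_i/y_i\in[1/10,1/3],$$

*such that the convex hull of the vectors $(c_w(x_i,y_i))_{i\le n}$, over balanced cycles $w$, contains an axis-parallel cube of side $e^{-\ell-o(\ell)}$.*

*Proof.* Fix a large integer $K$, and let $\ell$ be large in terms of $K$. Implied constants depend only on $a$ and $b$.

**The points.** Use the coordinates $X=(1-u)/a$ and $X'=(1-v)/b$. Then

$$X-X'=(b-a)xy,\qquad x+y=X+a\,xy.$$

Both coordinates have positive real part when $|u|,|v|<1$.

Put $\nu=2\ell/\pi^2$. For each integer $p$ with $t_p=p/\nu\in[K^2,\ell/K]$, set $X_p=e^{-t_p}$, and let $r_p\in\{0,\dots,K-1\}$ be its residue modulo $K$. Put $J=\lfloor\ell/K^2\rfloor$ and define

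$$\kappa_j=\frac18+\frac j{24J},\qquad I_j=\{p:\ jt_p\le\ell r_p/K\},\qquad0\le j\le J.$$

The sets $I_j$ decrease with $j$. For $p\in I_j$, the point $(p,j)$ is given by $X=X_p$ and $xy=\kappa_jX_p^2$. Points with the same $p$ form a *column*.

For large $K$, we have $xy/(x+y)^2\in[1/9,1/6]$. Hence $x<y$ are real, their ratio lies in $[1/10,1/3]$, and $y\asymp X_p$. The number of points is

$$n=\sum_p\Big(1+\Big\lfloor\frac{\ell r_p}{Kt_p}\Big\rfloor\Big)=\Big(1-\frac1K+o(1)\Big)\frac{\ell^2\log\ell}{\pi^2}.$$

**Separating columns.** For $p\in I_j$, let

$$B_{p,j}(X)=\prod_{p'\in I_j\setminus\{p\}}\frac{X-X_{p'}}{X+X_{p'}}.$$

Its modulus is at most one on the unit bidisc in $(u,v)$. Moreover, $-\log|B_{p,j}(X_p)|=\sum_{p'}g_0(t_p-t_{p'})$, where $g_0(t)=\log\coth(|t|/2)$ has integral $\pi^2/2$.

Since $g_0$ decreases in $|t|$, each residue class contributes at most

$$\frac\nu K\cdot\frac{\pi^2}2+2g_0(1/\nu)=\frac\ell K+O(\log\ell).$$

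All nodes farther than $K$ from $t_p$ together contribute $O(\ell e^{-K})$. A class $r$ can contain a nearer member of $I_j$ only if $\ell r/K\ge j(t_p-K)\ge jt_p-\ell/K$. At most $K+1-Kjt_p/\ell$ classes satisfy this. Therefore

$$|B_{p,j}(X_p)|\ge\exp\big(-\ell+jt_p-O(\ell/K)\big).\tag{14}$$

**Separating points within a column.** Define

$$F_{p,i}=\frac{X_p\big[(X-X')/(b-a)-\kappa_iX^2\big]}{(X+X_p)(X'+X_p)},\qquad\phi_{p,j}=B_{p,j}\prod_{i<j}F_{p,i}.$$

On the unit bidisc, $|X+X_p|\ge\max\{|X|,X_p\}$, the same holds for $X'$, and $|X|\le2/a$. Thus $|F_{p,i}|\le C$ and $|\phi_{p,j}|\le C^J$.

The function $\phi_{p,j}$ vanishes at every point $(p',j')$ outside column $p$. Indeed, if $j'<j$, the factor $F_{p,j'}$ vanishes there. If $j'\ge j$, then $p'\in I_j$ and $B_{p,j}$ vanishes there.

On column $p$, write $xy=\kappa X_p^2$, $\lambda=(b-a)X_p/2$ and $z=\kappa/(1-\lambda\kappa)$. Let $z_i$ correspond to $\kappa_i$. Substitution gives

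$$F_{p,i}=\tfrac14X_p(1-\lambda\kappa_i)(z-z_i).$$

On this column, $\phi_{p,j}$ is therefore a multiple of the Newton polynomial $\prod_{i<j}(z-z_i)$. By (14), the multiple has modulus at least

$$|B_{p,j}(X_p)|\,(X_p/8)^j\ge e^{-\ell-O(\ell/K)}.$$

We also have $|z_i-z_{i'}|\ge|i-i'|/(24J)$. Divided differences of order $j$, for data bounded by one, are thus at most $(48J)^j/j!\le e^{48J}$.

Apply Newton interpolation in each column and add the results. Any data in $[-1,1]^n$ are then interpolated by a holomorphic function of $(u,v)$ with real Taylor coefficients and modulus at most $e^{\ell+O(\ell/K)}$ on the unit bidisc.

**From interpolation to schedules.** Take $N=\lceil e^{2\ell/K}\rceil$, and truncate the Taylor series at degree $N$ in each variable. By Cauchy's estimate, the retained coefficients have absolute sum at most $e^{\ell+O(\ell/K)}$.

At every point, $0<u,v\le1-\frac a2e^{-\ell/K}$, so $u^N,v^N\le\exp(-\frac a2e^{\ell/K})$. Truncation therefore changes the interpolated values by $o(1)$. So does replacing each $u^iv^j$ by $u^iv^j+u^{2N-i}v^{2N-j}$.

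Let $\mathcal C\subset\mathbb R^n$ be the convex hull of the kernel vectors of balanced cycles of length $4N+4$. The left side of (13) lies in $2(\mathcal C-\mathcal C)$. Let $\mathcal D$ be $\mathcal C-\mathcal C$ with each coordinate divided by the prefactor in (13). This is a compact symmetric convex set, and we have shown that

$$[-1,1]^n\subset M\mathcal D+\tfrac12[-1,1]^n,\qquad M=e^{\ell+O(\ell/K)}.$$

Iterating gives $[-1,1]^n\subset2M\mathcal D$. The prefactor has modulus at least a constant times $X_p^4/N$, which is at least $e^{-O(\ell/K)}$.

Consequently $\mathcal C$ contains a segment of length $e^{-\ell-O(\ell/K)}$ parallel to each coordinate axis. The Minkowski average of these $n$ segments is a cube in $\mathcal C$, with side smaller by a factor $n$. Let $K\to\infty$ slowly with $\ell$. □

### C.3 THE RESPONSE OF A GRAM BLOCK

We derive the response in every rank. At rank two it agrees with the tensor of Anonymous (2027).

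Fix a block with $D=\operatorname{diag}(d_1,\dots,d_r)$. Put $E_{ii}=e_ie_i^\top$, and for $i<j$ put $E_{ij}=e_ie_j^\top+e_je_i^\top$ and $J_{ij}=e_ie_j^\top-e_je_i^\top$. The matrices $E_{ij}D$ are the normal eigenvectors of the Hessian, with eigenvalues $d_i^2+d_j^2$.

Take modes $E,E'$ with eigenvalues $x,y$. Start gradient flow at $(I+sE+s'E')D$, with $h=|s|+|s'|$ small, and put $F(t)=se^{-xt}E+s'e^{-yt}E'$. Normal stability gives, for some $\kappa>0$,

$$W=(I+F)D+O(h^2),\qquad WW^\top-D^2=-\dot F+O(h^2e^{-\kappa t}).$$

The residual is exactly symmetric. Hence

$$\frac d{dt}(DW-W^\top D)=(y-x)ss'e^{-(x+y)t}D[E,E']D+O(h^3e^{-\kappa t}).$$

The differentiated quantity starts at zero. At the endpoint $De^\Omega$, it equals $D^2\Omega+\Omega D^2+O(\|\Omega\|^2)$. Integrating gives $\Omega=ss'\Omega_{E,E'}+O(h^3)$, where

$$D^2\Omega_{E,E'}+\Omega_{E,E'}D^2=\frac{y-x}{x+y}\,D[E,E']D.\tag{15}$$

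Write the label noise as $\sum_E\zeta_EE$. The dynamics commute with right rotations, so (5) becomes

$$\dot Q=\Big(\sum_{\{E,E'\}}\mathbb E[\zeta_E\zeta_{E'}]\,c(x_E,x_{E'})\,\Omega_{E,E'}\Big)Q.\tag{16}$$

The sum runs over unordered pairs of distinct modes, with eigenvalues $x_E,x_{E'}$.

At rank two, write $Q=e^{\vartheta J_{12}}$. Only two pairs contribute, each with a coefficient of modulus at most $1/2$. Thus $\dot\vartheta$ is a linear functional of $c$ of norm at most one for $\|\cdot\|_\infty$.

Given a point from Lemma 6, take $D^2=\operatorname{diag}(x/2,\,y-x/2)$. Use the noise $\zeta E_{11}+\zeta'E_{12}$, where $\zeta,\zeta'$ are uniform signs with correlation $\chi$. Then

$$\dot\vartheta=\chi A\,c(x,y),\qquad A=\frac{(y-x)\sqrt{x(2y-x)}}{2y(x+y)}\ge\frac1{10}.\tag{17}$$

### C.4 COMPLETION OF THE PROOF OF THEOREM 2

**Dimension.** Fix $0<\omega<1$ and apply Lemma 6 at level $(1-\omega)\ell$. Use one block per point, with $\chi=1$.

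Multiplying a block's target by $\lambda$ multiplies its $D^2\Pi$ by $\lambda^{-1/2}$. The ratios $x_i/y_i$ lie in a compact set, so $\|D^2\Pi\|\le e^{o(\ell)}$. Also $\operatorname{tr}S=O(n)$, and hence $\mathsf A\le e^{o(\ell)}$. A unit angular velocity in block $i$ has parameter norm $\sqrt{y_i}\ge e^{-o(\ell)}$.

By (17), the convex hull of the balanced responses contains an $n$-dimensional ball of radius $e^{-(1-\omega)\ell-o(\ell)}>\delta\mathsf A$. No affine subspace of dimension below $n$ is within $\delta\mathsf A$ of this whole ball. Distance to an affine subspace is convex, so the same holds for the responses themselves. Let $\omega\to0$.

**Entropy.** Fix an integer $K$. Take all points from Lemma 6 at the levels $u_i=i\ell/K$, for $1\le i<K$, and use one block per point. Let $n_i$ be the count at level $u_i$, and put $n=\sum_in_i$.

Let $\mathcal C\subset\mathbb R^n$ be the closure of the set of kernel vectors of balanced cycles. This set is convex. Indeed, concatenating many repetitions of two cycles approximates any mixture of their kernels, because the series (3) decays geometrically at each point.

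By John's theorem, $\mathcal C$ contains an ellipsoid whose dilation by $n$ about its center contains $\mathcal C$. The projection of $\mathcal C$ onto the coordinates of level $u_i$ contains the cube of Lemma 6. Therefore at least $n_i$ of the ellipsoid's semiaxes $s_k$ are at least $e^{-u_i-o(\ell)}$.

The ellipsoid contains a box with half-sides $s_k/\sqrt n$. Place in this box a grid of spacing $e^{-\ell+o(\ell)}$, large enough that the corresponding responses are $3\delta\mathsf A$ apart. The logarithm of its size is at least

$$\sum_k\big(\ell-o(\ell)+\log s_k\big)_+\ \ge\ \frac\ell K\sum_{i<K}n_i-o(\ell n)=\Big(\frac1{\pi^2K^3}\sum_{i<K}i^2+o(1)\Big)\ell^3\log\ell.$$

Approximate the grid points by balanced cycles and let $K\to\infty$. Together with Appendix B, this proves Theorem 2. □

## D STEERING TIMES

**Rank two: lower bound.** By Appendix C.3, each angle at time $t$ is a linear functional, of norm at most one, of $\int_0^tc=t\bar c$. The average $\bar c$ lies in $\mathcal K$.

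Suppose time $T$ suffices. We may assume that $T$ exceeds a large constant. Take an $\eta/(2T)$-net of $\mathcal K$ from Appendix B and a grid of $O(T)$ times. Every reachable completion is then within $\eta$, in each block, of one of $\exp(O(\log^3T\log\log T))$ completions.

Every target is therefore within $2\eta$ of one of these. An operator-norm ball of radius $2\eta\le1$ has Haar measure at most $1/3$ in $SO(2)$. Hence

$$m\log3\le C\log^3T\,\log\log T,$$

which gives $\log T\ge C_1(m/\log m)^{1/3}$.

**Rank two: upper bound.** Apply Lemma 6 at level $\ell$ and take $T=e^{3\ell}$. The cube has side at least $e^{-2\ell}$. Under balanced schedules, the $n$ numbers $z=TA\,c(x,y)$ therefore range independently over intervals of length at least $e^\ell/10$.

Put $B=1+\pi/\eta$. At each point place $k$ blocks, with correlations $1,B^{-1},\dots,B^{-(k-1)}$. By (17), their final angles are $z,z/B,\dots,z/B^{k-1}$. Take the largest $k$ with $B^{-(k-1)}e^\ell/10\ge2\pi+2\eta$, so that $k=\Theta(\ell)$.

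The range of the slowest angle contains an interval of length $2\eta$ on which that angle is within $\eta$ of its target modulo $2\pi$. Restrict $z$ accordingly. The next angle now ranges over an interval of length $2\eta B=2\pi+2\eta$, so the argument repeats.

This steers $nk=\Theta(\ell^3\log\ell)$ blocks. Choose $\ell=O((m/\log m)^{1/3})$ with $nk\ge m$, and discard the extra blocks.

**Rank three: two signed controls.** Give every block the same target, with $d_1<d_2<d_3$. Consider the mode pairs

$$(E_{11},E_{12}),\quad(E_{22},E_{12}),\quad(E_{22},E_{23}),\quad(E_{33},E_{23}).$$

By (15), the first two give nonzero multiples of $J_{12}$, and the last two give nonzero multiples of $J_{23}$. Their unordered eigenvalue pairs $\{x_e,y_e\}$ are distinct, and so are the corresponding points $(u_e,v_e)$.

The convex hull of the balanced kernel vectors at these four points has nonempty interior. Otherwise some nonzero functional $\sum_e\mu_ec(x_e,y_e)$ would be constant on it. Apply this functional to (13), multiply by $Z$, and let $N\to\infty$. We obtain

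$$\sum_e\mu_e\,x_ey_e(x_e+y_e)^2u_e^iv_e^j=0\qquad\text{for all }i,j\ge0.$$

Polynomial interpolation then forces $\mu=0$, a contradiction.

Choose an interior point with nonzero coordinates. Let the label noise be the average of four independent correlated-sign noises, one for each mode pair. Choose four nonzero correlations so that, at this interior point, the two contributions to each plane cancel in (16).

Put $M=2m+1$. In block $i$, multiply the first two correlations by $i/M$. Balanced schedules now realize

$$\dot Q_i=\Big(\frac iM\,f_1(t)J_{12}+f_2(t)J_{23}\Big)Q_i$$

for all piecewise constant controls with $|f_1|,|f_2|\le s_0$. The constant $s_0>0$ does not depend on $m$.

**Rank three: Fourier synthesis.** Identify $z\in\mathbb C$ with $\widehat z=(\operatorname{Re}z)J_{23}+(\operatorname{Im}z)J_{13}$. By Euler angles, every rotation is a product of three factors $e^{\widehat z}$ with $|z|\le\pi$. It suffices to produce any family $(e^{\widehat z_i})_{i\le m}$ with $|z_i|\le\pi$ to accuracy $\eta/3$.

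Let $\omega=e^{2\pi\sqrt{-1}/M}$, and define the real numbers

$$h_k=\frac2M\operatorname{Re}\sum_{i=1}^mz_i\omega^{-ik},\qquad0\le k<M.$$

Fourier inversion gives $\sum_kh_k\omega^{ik}=z_i$. Parseval's identity gives $\sum_kh_k^2\le\pi^2$, so $\sum_k|h_k|\le\pi\sqrt M$.

Put $U_i=\exp(2\pi(i/M)J_{12})$. Then $U_i^M=I$ and $U_i^kJ_{23}U_i^{-k}=\widehat{\omega^{ik}}$. The control $f_1$ applies $U_i^{-1}$ to all blocks in time $2\pi/s_0$.

Fix an integer $n$. A *sweep* applies $\exp(h_kJ_{23}/n)$ and then $U_i^{-1}$, for $k=0,\dots,M-1$ in turn. In block $i$, its effect is the ordered product of the matrices $\exp(h_k\widehat{\omega^{ik}}/n)$.

For skew matrices $B_k$, we have $\|\prod_ke^{B_k}-e^{\sum_kB_k}\|\le(\sum_k\|B_k\|)^2$. One sweep is thus within $\pi^2M/n^2$ of $e^{\widehat z_i/n}$, and $n$ sweeps are within $\pi^2M/n$ of $e^{\widehat z_i}$.

Take $n=\lceil3\pi^2M/\eta\rceil$. The three Euler factors take total time at most $3(2\pi nM+\pi\sqrt M)/s_0=O(m^2)$. This proves Theorem 4. □
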